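# Undecidability and NEXP-Completeness of H₁ Ultimate-Bound Analysis for Coupled Linear ODEs and Hyperbolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how tightly one can bound the H₁-norm of a linear hyperbolic system whose boundary is driven, through a first-order filter, by a disturbance of bounded magnitude. The systems considered are time-invariant, with one scalar disturbance, exactly known speeds and a strictly triangular boundary matrix, so input-to-state stability is automatic. The number of channels is part of the data. First, when the travel times are $\sqrt2,\sqrt3,1,\dots,1$ and the other coefficients are rational, we show that it is undecidable whether a given ball of the Hilbert H₁-norm is an ultimate bound. Second, for rational data written in binary, approximating the least ultimate bound within a fixed factor $\rho$ is NEXP-complete if $1<\rho<\sqrt{\pi/2}$, and possible in exponential time if $\rho>\sqrt{\pi/2}$. Hence, with no complexity assumption, no polynomial-time method can guarantee a conservatism of at most 25% on this class. The same holds for certificates of polynomial length that are checked in polynomial time.

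**Keywords:** Coupled ODE-PDE systems, input-to-state stability, ultimate bounds, LMIs, undecidability, computational complexity.

## 1. Introduction

Input-to-state stability (ISS) guarantees that bounded disturbances eventually confine the state of a distributed parameter system to a ball (Mironchenko and Prieur, 2020). In applications, the radius of that ball matters as much as its existence. For hyperbolic partial differential equations (PDEs) with boundary disturbances, Lyapunov estimates were given by Tanwani et al. (2017) and Bastin et al. (2020). Hillebrecht and Unger (2026) estimate ISS gains of analytic systems from finite-dimensional approximations.

Recently, Carvalho et al. (2026) studied hyperbolic PDEs coupled with ordinary differential equations (ODEs), one of which filters a magnitude-bounded disturbance. They derive linear matrix inequalities (LMIs) for ISS in the H₁-norm and optimize over them in search of a tight ultimate-bound set. Their design example certifies the radius 1.5281, while the reported simulated norm is at most 0.04. This raises the question of whether better Lyapunov functionals, or any other method, can deliver the true radius or come close to it efficiently.

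We show that neither is possible in general, even for feedforward networks. The obstruction comes from combining a pointwise bound on the input with an integral norm on the state. The spatial derivative undoes the filter, so the disturbance can write arbitrarily fine patterns into the channels. Channels with different speeds then compare shifted copies of these patterns.

Earlier negative results in control are surveyed by Blondel and Tsitsiklis (2000). Robust stability with uncertain delays is NP-hard (Toker and Özbay, 1996). Reachability for finite-dimensional linear systems is undecidable for certain nonconvex input sets, and is as hard as open Skolem-type problems for convex ones (Fijalkow et al., 2019; Dantam and Pouly, 2020). Our systems have no uncertainty, and their input set is an interval.

The closest results in method come from outside control. Wang and Navascués (2017) show that the exact energy per site of a planar lattice model is undecidable. Aharonov and Irani (2022) prove NEXP-hardness for translation-invariant optimization on grids, with a relative gap that tends to zero. For an explicitly given matrix, $\sqrt{\pi/2}$ is the NP-hardness threshold of the $\ell_\infty\to\ell_2$ norm (Nesterov, 1998; Briët et al., 2014). Our contribution is to realize lattice energies exactly, and norms of exponentially large matrices approximately, as ultimate bounds of transport systems.

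Section 2 states the two problems, and Section 3 gives a formula for the least ultimate bound. Sections 4 and 5 treat the exact and the approximate problem. An example appears in Section 6, and Section 7 discusses the scope of the results.

### Notation

$|\cdot|$ is the Euclidean norm, and $\|\cdot\|_{\mathcal L_2}$ is the norm of $L^2(0,1)$. The shift operator is $(D_\theta f)(s)=f(s+\theta)$, and $\{s\}$ is the fractional part of $s$. Expectations $\mathbb E$ over finite sets are uniform unless stated otherwise. EXP and NEXP are deterministic and nondeterministic time $2^{\mathrm{poly}}$. The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXP}$ (Arora and Barak, 2009).

## 2. Problem Formulation

For $t\ge0$ and $z\in[0,1]$, consider

$$
\begin{aligned}
\partial_t\xi(t,z)&=-\Lambda\,\partial_z\xi(t,z),\\
\xi(t,0)&=H\xi(t,1)+b\,v(t),\\
\dot v(t)&=-v(t)+w(t),
\end{aligned}\tag{1}
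$$

where $\xi(t,z)\in\mathbb R^n$ and $\Lambda=\operatorname{diag}\{1/\tau_1,\dots,1/\tau_n\}$. We call $\tau_i$ the travel time of channel $i$. Initial data are in $H^1$ and satisfy the boundary condition. The state norm is

$$
\|(\xi,v)\|_X^2=\|\xi\|_{\mathcal L_2}^2+\|\partial_z\xi\|_{\mathcal L_2}^2+v^2 .\tag{2}
$$

Two assumptions hold throughout.

- **A1** The disturbance $w$ is scalar and measurable, with $|w|\le1$.
- **A2** $H$ is strictly lower triangular, and $1\le\tau_i\le2$ for all $i$.

**Remark 1.** System (1) is a closed loop of the type studied by Carvalho et al. (2026), with a static controller and a scalar filter. Under A2 the initial profile leaves the domain in finite time, so the system is exponentially ISS. Our lower bounds carry over to every larger class, including classes with dynamic controllers or source terms.

**Definition 1.** The *least ultimate bound* $\gamma$ is the supremum of $\limsup_{t\to\infty}\|(\xi,v)(t)\|_X$ over all trajectories of (1) satisfying A1.

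We address the following problems.

- **P1** Given the system and an integer $\Gamma$, decide whether $\gamma^2\le\Gamma$.
- **P2** Fix $\rho>1$. Given a system with rational data and a rational number $g$, all in binary, distinguish $\gamma>g$ from $\gamma\le g/\rho$.

Any method that returns a bound in $[\gamma,\rho\gamma]$ solves P2.

## 3. Ultimate-Bound Characterization

Define finite combinations of shifts recursively by

$$h_i=b_iI+\sum_{j<i}H_{ij}D_{\tau_j}h_j .$$

We call $h_i$ the *filter* of channel $i$. By A2, the filter of a new channel may be any linear combination of $I$ and the outlets $D_{\tau_j}h_j$ of earlier channels. All systems below are specified in this way.

For measurable $\omega:\mathbb R_+\to[-1,1]$, put

$$\nu(s)=\int_s^\infty e^{s-r}\omega(r)\,dr,\qquad \psi_i=h_i\nu,$$

$$E(\omega)=\nu(0)^2+\sum_i\int_0^{\tau_i}\big(\tau_i\,\psi_i'^{\,2}+\tau_i^{-1}\psi_i^2\big)\,ds .\tag{3}$$

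Note that $\nu'=\nu-\omega$, $|\nu|\le1$ and $|\nu'|\le2$.

**Lemma 1.** *We have $\gamma^2=\sup_\omega E(\omega)$, and the supremum may be restricted to $\omega$ with values $\pm1$. Moreover, $E=E_1+E_2-E_3$, where*

$$
\begin{aligned}
E_1&=\sum_i\tau_i\int_0^{\tau_i}(h_i\omega)^2\,ds,\\
E_2&=\nu(0)^2+\sum_i\tau_i\big(\psi_i(\tau_i)^2-\psi_i(0)^2\big),\\
E_3&=\sum_i(\tau_i-\tau_i^{-1})\int_0^{\tau_i}\psi_i^2\,ds\ \ge0 .
\end{aligned}
$$

*Proof:* Start from rest, extend $w$ by zero to negative times, and set $\omega(s)=w(t-s)$. Then $\nu(s)=v(t-s)$, and the method of characteristics gives $\xi_i(t,z)=\psi_i(\tau_iz)$. Thus $E(\omega)$ is the squared norm at time $t$. The effect of initial data decays, so $\gamma^2\le\sup E$. Conversely, truncating $\omega$ far from the origin changes $E$ arbitrarily little. The truncated input can be replayed at widely separated times, which gives equality.

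The functional $E$ is weak-* lower semicontinuous, and the $\pm1$-valued functions are weak-* dense in the unit ball of $L^\infty$. This proves the second claim. The decomposition follows by squaring $h_i\omega=\psi_i-\psi_i'$ and integrating. ∎

**Remark 2.** The proof shows that $\gamma$ is also the radius of the set reachable from rest, and hence the least linear ISS gain. These two descriptions remain valid if $w$ must also be square integrable, as in Carvalho et al. (2026).

## 4. Exact Analysis

In this section we encode a planar lattice model in three travel times. Let $\mathcal A=\{1,\dots,m\}$ and $\varphi_1,\varphi_2:\mathcal A^2\to\mathbb Z$. Define

$$
J_{\alpha,\beta}=\sup_c\int_0^1\big[\varphi_1(c(s),c(s+\alpha))+\varphi_2(c(s),c(s+\beta))\big]\,ds,\tag{4}
$$

where $c$ ranges over the measurable 1-periodic maps $\mathbb R\to\mathcal A$.

**Lemma 2.** *From $\varphi_1,\varphi_2$ one can compute a rational strictly lower triangular $H$, a rational $b$ and an integer $N$ with the following property. For all $\alpha,\beta\in[1,2]$, the system with travel times $(\alpha,\beta,1,\dots,1)$ satisfies*

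$$\gamma^2=N+\alpha^2+\beta^2+8J_{\alpha,\beta}.\tag{5}$$

*Proof:* Adding an integer to $\varphi_j$ shifts $J_{\alpha,\beta}$ by that integer, so we may assume $\varphi_j\ge0$. Let $\Phi_j$ be the sum of all values of $\varphi_j$.

*(i) A quadratic form.* Let $\omega$ take the values $\pm1$. For $s\in[0,1)$, $0\le k\le m$, $a\in\mathcal A$ and $\theta\in\{0,1,2,\alpha,\beta\}$, write

$$u_k^\theta=\omega(s+3k+\theta),\qquad p_a^\theta=\tfrac12(u_0^\theta+u_a^\theta).$$

Regarding the $u_k^\theta$ as formal variables, define the quadratic forms

$$
\Pi=\Big(u_0^0-\sum_ap_a^0\Big)^2+\frac14\sum_{k=0}^m\sum_{\theta=1,2}(u_k^\theta-u_k^0)^2,
$$

$$
q=\sum_{a,a'}\varphi_1(a,a')\,p_a^0p_{a'}^\alpha+\sum_{a,a'}\varphi_2(a,a')\,p_a^0p_{a'}^\beta-2(\Phi_1+\Phi_2)\Pi .
$$

The value $\Pi(s)$ is a nonnegative integer. It vanishes exactly when $u^0=u^1=u^2$ and precisely one $a\in\mathcal A$ has $u_a^0=u_0^0$. Let $c(s)$ be that letter. Choose $c$ arbitrarily on the set $\{\Pi\ne0\}$, and let $\mu$ be the measure of that set.

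If $\Pi$ vanishes at both $s$ and $\{s+\alpha\}$, the first sum in $q$ equals $\pm\varphi_1(c(s),c(s+\alpha))$. The remaining $s$ have measure at most $2\mu$, and there the sum is at most $\Phi_1$. The second sum is treated in the same way. Since $\int_0^1\Pi\ge\mu$,

$$\int_0^1q\,ds\le J_{\alpha,\beta}.\tag{6}$$

The coefficients of $8q$ are even integers, and $\pm2uu'=(u\pm u')^2-2$ for signs $u,u'$. Hence there are computable integers $P,N_0$ such that

$$8q(s)=\sum_{l=1}^P\big((D_{r_l}\pm D_{r_l'})\omega(s)\big)^2-N_0\tag{7}$$

for all $\pm1$-valued $\omega$. Each of $r_l,r_l'$ has the form $3k+\theta$.

*(ii) The system.* Put $M=3m+3$ and $g_j=\min\{j,M\}+1$. Choose an integer $W$ with $W^2\ge4P+2$. We use the following channels:

- two channels with travel times $\alpha$ and $\beta$, both with filter $I$;
- for each $\theta\in\{0,\alpha,\beta\}$, a chain of unit channels with filters $Wg_jD_{\theta+j}$, $0\le j\le M+2$;
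- for each $l$, a unit channel with filter $D_{r_l}\pm D_{r_l'}$.

Each filter is a rational combination of $I$ and earlier outlets, with coefficients independent of $\alpha$ and $\beta$.

*(iii) Upper bound.* For $\pm1$-valued $\omega$, (7) gives

$$E_1=\alpha^2+\beta^2+3W^2\sum_{j=0}^{M+2}g_j^2+N_0+8\int_0^1q\,ds .$$

After summation by parts, chain $\theta$ contributes to $E_2$ the amount

$$W^2(M+1)^2\nu(\theta+M+3)^2-W^2\sum_{j=0}^M(2j+1)\,\nu(\theta+j)^2 .$$

Let $Z=\sum_{\theta\in\{0,\alpha,\beta\}}\sum_{j=0}^M\nu(\theta+j)^2$. The term $\nu(0)^2$ and the first two channels together contribute at most $2Z$ to $E_2$. Each of the last $P$ channels contributes at most $4Z$. By the choice of $W$,

$$E_2\le3W^2(M+1)^2 .$$

Together with (6), $E_3\ge0$ and Lemma 1, this proves "$\le$" in (5) for

$$N=N_0+3W^2\Big((M+1)^2+\sum_{j=0}^{M+2}g_j^2\Big).$$

*(iv) Lower bound.* Fix $c$. For $s\in[0,3)$ and $0\le k\le m$, let $\omega^\circ(3k+s)$ equal $1$ if $k\in\{0,c(s)\}$ and $-1$ otherwise. Set $\omega^\circ=1$ on $[M,\infty)$. For this input, $q$ is the integrand in (4).

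By Dirichlet's theorem, there are integers $f\to\infty$ along which $f\alpha$ and $f\beta$ tend to $0$ modulo $1$. Let $s_*=M+3-\ln2$, and set

$$
\omega(s)=\begin{cases}\omega^\circ(s)\operatorname{sign}\sin(2\pi fs),&s<s_*,\\-1,&s_*\le s<M+3,\\1,&s\ge M+3.\end{cases}
$$

Outside a set of $s$ whose measure tends to zero, all $u_k^\theta$ are multiplied by the same sign. So $\int_0^1 q$ tends to the integral in (4).

Moreover, $\nu=1$ on $[M+3,\infty)$ and $\nu(s_*)=0$. Since $\omega$ tends weakly to zero on $[0,s_*]$, the function $\nu$ tends uniformly to zero there. As $s_*>M+2$, we obtain $Z\to0$, $E_3\to0$ and $E_2\to3W^2(M+1)^2$. Taking the supremum over $c$ proves (5). ∎

Next, assign letters to the sites of an $L\times L$ box. Score each horizontal bond by $\varphi_1$ and each vertical bond by $\varphi_2$. Let $J_L$ be the largest total score divided by $L^2$, and let $\bar\varphi$ bound $|\varphi_1|$ and $|\varphi_2|$.

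**Lemma 3.** *If $1,\alpha,\beta$ are linearly independent over $\mathbb Q$, then $|J_{\alpha,\beta}-J_L|\le2\bar\varphi/L$.*

*Proof:* Given $c$, integrate over $s$ the score of the pattern $(i,j)\mapsto c(s+i\alpha+j\beta)$. This gives $(1-1/L)J_{\alpha,\beta}\le J_L$, and $|J_{\alpha,\beta}|\le2\bar\varphi$.

Conversely, number site $(i,j)$ of an optimal pattern by $i+Lj$, where $0\le i,j<L$. Kronecker's theorem gives positive integers $f$ with $(f\alpha,f\beta)$ arbitrarily close to $(L^{-2},L^{-1})$ modulo $1$. Let $c(s)$ be the letter numbered $\lfloor L^2fs\rfloor \bmod L^2$. Outside an arbitrarily small set, the shifts by $\alpha$ and $\beta$ add $1$ and $L$ to this number. They therefore reproduce the bonds of the box and $2L$ further bonds. Hence $J_{\alpha,\beta}\ge J_L-2\bar\varphi/L$. ∎

A Wang tile is a unit square with colored sides, and adjacent sides in a tiling must match. We use two known facts.

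- It is undecidable whether a finite tile set tiles the plane (Berger, 1966).
- From an instance of Post's correspondence problem one can compute a tile set that tiles some rectangle with white boundary exactly when the instance is solvable (Yang, 2014, Lemma 3.2). Yang's larger tiles can be cut into unit squares with private inner colors.

**Theorem 1.** *Consider (1) under A1 and A2, with the norm (2) and travel times $(\sqrt2,\sqrt3,1,\dots,1)$. The input consists of rational $H,b$ of any dimension and an integer $\Gamma$.*

*(a) The set of inputs with $\gamma^2\le\Gamma$ is not recursively enumerable. In particular, P1 is undecidable.*

*(b) It is also undecidable whether $\gamma^2<\Gamma$.*

*Proof:* Take $\Gamma=N+5$ in Lemma 2. Then $\gamma^2-\Gamma=8J$, where $J=\lim_LJ_L$ by Lemma 3.

For (b), let the letters be Wang tiles. Score a mismatched bond by $-1$ and a matched bond by $0$. If the plane can be tiled, then $J=0$. Otherwise, by compactness, some $L_0\times L_0$ box cannot be tiled, and $J\le-L_0^{-2}$.

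For (a), start from Yang's tile set. A letter is a tile with two flags $f,g\in\{0,1\}$. We allow $f=1$ only if the west side is white, and $g=1$ only if the south side is white. A horizontal bond is *sound* if the colors match and the flags $g$ agree. A vertical bond is sound if the colors match and the flags $f$ agree. A *corner* is a site with $f=g=1$.

Score each unsound bond by $-8$, and add $1$ to each horizontal bond whose left site is a corner. If a white rectangle can be tiled, repeat it periodically, with $f=1$ on its first column and $g=1$ on its first row. All bonds are sound, so $J>0$.

Suppose now that no white rectangle can be tiled, and take any pattern on a box. For a corner $z$, let $Y(z)$ consist of the sites $x\ge z$ with the following property: in the rectangle spanned by $z$ and $x$, we have $f=1$ exactly on the first column and $g=1$ exactly on the first row. These sets are disjoint. Indeed, one recovers $z$ from $x$ by looking left for the first $f=1$ and down for the first $g=1$.

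Call a site *exposed* if it, or one of its four neighbors, lies on an unsound bond or on the border of the box. We claim that every $Y(z)$ contains an exposed site.

Assume not. Put $z=(0,0)$, and let the first row and first column of $Y(z)$ have lengths $p$ and $q$. The flags propagate along sound bonds, so induction on $i+j$ shows that $(i,j)\in Y(z)$ for $0\le i<p$ and $0\le j<q$. The site $(p,0)$ has $g=1$ and is not in $Y(z)$, so it has $f=1$. This flag propagates to $(p,j)$ for all $j<q$. Thus the east side of the $p\times q$ rectangle is white, and by symmetry so is its north side. Its other two sides are white by the definition of the flags, and its inner bonds are sound. This contradicts our supposition and proves the claim.

If $U$ bonds are unsound, at most $8U+8L$ sites are exposed. There are therefore at most $8U+8L$ corners, so $J_L\le8/L$ and $J\le0$. Hence $\gamma^2\le\Gamma$ exactly when the Post instance is unsolvable. The unsolvable instances are not recursively enumerable. ∎

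Part (a) applies to any sound family of finitely described certificates that an algorithm can check, such as an LMI hierarchy with algebraic solutions. Some true bound $\gamma^2\le\Gamma$ is certified by no member of the family.

## 5. Approximate Analysis

In this section the data are rational and a fixed relative error is allowed. We first construct convolution operators whose norms are hard to approximate, and then realize those norms by (1). Let $G=\mathbb F_2^d$, with addition $\oplus$ and basis $e_1,\dots,e_d$.

A *periodic constraint system* has variables $c(x,j)$ in a finite alphabet $\Sigma$, indexed by sites $x\in G$ and tracks $1\le j\le m$. It is described by a list of *rules* $(g,j,j',C)$, with $g\in G$ and $C\subset\Sigma^2$. Such a rule imposes the constraint $(c(x,j),c(x\oplus g,j'))\in C$ for every $x$. Let $\operatorname{unsat}$ denote the least possible fraction of violated constraints.

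The next lemma is auxiliary. It combines standard tools: routing as in Polishchuk and Spielman (1994), a sortedness test in the spirit of Ergün et al. (2000), and the gap amplification of Dinur (2007).

**Lemma 4.** *There are an alphabet $\Sigma$ and $\varepsilon_0>0$ such that every language in NEXP reduces in polynomial time to periodic constraint systems over $\Sigma$, with $\operatorname{unsat}=0$ for members and $\operatorname{unsat}\ge\varepsilon_0$ for nonmembers.*

*Proof:* By Babai et al. (1991), the language has a polynomial-time verifier that reads a random string $r$ and $k$ bits of an oracle. For members, some oracle is always accepted. For nonmembers, every oracle is accepted with probability at most $1/2$. Take $k$ to be a power of two. Identify the pairs $(r,i)$, $1\le i\le k$, with the elements of $G$, and also with the integers in $[0,2^d)$.

*(i) Local tests.* Each site stores polynomially many bits and runs the same tests on its own bits and those of its $d$ neighbors.

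The site $x$ stores an address $\mathrm{ad}(x)\in G$ and tests that $\mathrm{ad}(x\oplus e_l)=\mathrm{ad}(x)\oplus e_l$ for all $l$. It also stores answers $a\in\{0,1\}^k$ and tests that its neighbors in the directions encoding $i$ store the same answers. Writing $\mathrm{ad}(x)=(r,i)$, it tests that the verifier accepts $a$ on $r$. Its *record* is $(q_i,a_i)$, where $q_i$ is the $i$-th query of that run. For records, write $(q,a)\preceq(q',a')$ if $q<q'$ or the two records are equal. This relation is transitive.

Every permutation of $G$ is a product of $2d-1$ stages, each of which swaps some pairs $\{x,x\oplus e_l\}$ in a direction $l$ fixed in advance (Beneš, 1965). A *router* stores a switch bit and a data register for each stage and site. Each site tests that its switch bit equals its partner's and that the data are copied accordingly.

One router permutes the records. Let $P(x)$ be the record that it delivers to $x$. For each $0\le l<d$, another router permutes the pairs $(\mathrm{ad},P)$. The site $x$ tests that the address received from this router is $\mathrm{ad}(x)+2^l \bmod 2^d$. Unless the sum overflows, it also tests that $P(x)\preceq$ the record received.

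For a member, all tests can be passed by sorting the true records.

*(ii) An inverse polynomial gap.* Take a nonmember, and suppose that a fraction $\delta$ of the sites fail a test. Below, "almost all" means all but a fraction $\mathrm{poly}(d)\,\delta$ of $G$.

Join two random sites by flipping their differing bits in order. This path meets a failing site with probability at most $(d+1)\delta$. Hence $\mathrm{ad}(x)\oplus x$ takes one value at almost all sites. After translating the assignment, $\mathrm{ad}(x)=x$ for almost all $x$.

In a router, declare a pair swapped when both of its switch bits are $1$. This defines a true permutation, and at each stage at most a fraction $\delta$ of the data is copied incorrectly. Therefore $P(x)\preceq P(x+2^l)$ for almost all $x$, where comparisons leaving $[0,2^d)$ count as true. Expanding $h$ in binary gives $P(x)\preceq P(x+h)$ for almost all $x$, uniformly in $h$.

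Call $x$ *good* if, for every $j\le d$, each of the relations $P(x)\preceq P(x+h)$ and $P(x-h)\preceq P(x)$ fails for fewer than $2^j/4$ integers $h\in[0,2^j)$. By Markov's inequality, almost all sites are good. Let $x<x'$ be good, with $2^{j-1}\le x'-x<2^j$. The interval $[x,x']$ has more than $2^{j-1}$ points, so one of them, $y$, satisfies $P(x)\preceq P(y)\preceq P(x')$.

The records at good sites are thus pairwise comparable. They give each query at most one answer, so they agree with a single oracle. For all but a fraction $k\,\mathrm{poly}(d)\,\delta$ of the strings $r$, all $k$ sites $(r,i)$ have the right address, pass their tests, and hold a record that agrees with this oracle. The verifier accepts on such $r$. Hence $\delta\ge1/\mathrm{poly}$.

Write the tests as one Boolean circuit. Give each gate a track holding its inputs and output, and use rules to enforce the gates, the wires and acceptance. Each failing site violates one of its own constraints. We obtain a periodic system over a fixed alphabet, with $\operatorname{unsat}=0$ for members and $\operatorname{unsat}\ge1/\mathrm{poly}$ for nonmembers.

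*(iii) A constant gap.* The main theorem of Dinur (2007) transforms a system of two-variable constraints into one over a fixed alphabet that is larger by a constant factor. It preserves satisfiability and gives $\operatorname{unsat}'\ge\min\{2\operatorname{unsat},\varepsilon_0\}$. The transformation has four operations:

1. Split each variable into one copy per incident constraint, and join the copies by equalities along an expander.
2. Add loops and a constant-degree expander on all variables, carrying trivial constraints.
3. Let each variable store the values in a ball of fixed radius, and impose one constraint per walk of fixed length.
4. Encode the letters in bits, and replace each constraint by a constant-size gadget that depends only on its relation.

Order the constraints at each variable by rule and endpoint. Operations 1, 3 and 4 then commute with translations of $G$ and can be performed on the list of rules. In operation 2, the analysis uses only the degree and the spectral gap. It therefore suffices to supply a periodic expander.

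Repeating the list of rules if necessary, we may assume that $m/d$ exceeds a suitable constant. An explicit good linear code (Justesen, 1972), repeated and padded to length $m$, gives $g_1,\dots,g_m\in G$ such that every nontrivial character $\chi$ equals $-1$ on at least a fixed fraction of them. Join $(x,j)$ to $(x\oplus g_j,j)$. Join it also to $(x,j')$ whenever $jj'$ is an edge of a constant-degree expander on $\{1,\dots,m\}$. This is a replacement product, as in Reingold et al. (2002).

The Laplacian is block diagonal in the characters. On a function $\chi(x)f_j$, its quadratic form per site is

$$\sum_{jj'}(f_j-f_{j'})^2+4\sum_{j:\,\chi(g_j)=-1}f_j^2 .$$

The first sum controls the deviation of $f$ from its mean. For $\chi\ne1$, the second sum then controls the mean. So the spectral gap is bounded below by a constant.

Logarithmically many rounds now give a constant gap, and the list of rules stays of polynomial size. ∎

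A *convolution operator* acts on maps $y:G\to\mathbb R^m$ by

$$(Ty)(x)=\sum_{g\in S}A_g\,y(x\oplus g).$$

It is described by the list $S\subset G$ and the rational $p\times m$ matrices $A_g$. Define

$$\|T\|^2=\max_{y:G\to[-1,1]^m}\mathbb E_x|Ty(x)|^2 .$$

The next proof adapts the reduction of Briët et al. (2014), which builds on Khot (2002) and Guruswami et al. (2012). Their restriction to a subspace is replaced by a polynomial filter, which keeps the description short.

**Lemma 5.** *Fix $\varepsilon>0$ and let $\kappa=\sqrt{2/\pi}$. Every language in NEXP reduces in polynomial time to a convolution operator $T$ and an integer $M\ge1$, with $\|T\|=\sqrt M$ for members and $\|T\|\le(\kappa+3\varepsilon)\sqrt M$ for nonmembers.*

*Proof:* Start from Lemma 4. The constants $r,B,k$ will be chosen in this order.

*(i) A game.* The first player receives a list $u$ of $rB$ independent random constraints, arranged in $r$ blocks of length $B$. A *label* of $u$ gives a satisfying pair of letters for each listed constraint. In each block, choose a random position and replace its constraint by a random one of its two variables. The second player receives the resulting list $q$. Let $\pi$ restrict labels of $u$ to $q$. The players win if their answers agree under $\pi$.

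Each fiber of $\pi$ has at most $t=|\Sigma|^r$ elements. Given $u$, two distinct labels have the same image with probability at most $1/B$.

For a nonmember, condition on the chosen positions and on the untouched constraints. What remains is the $r$-fold repetition of a game with bounded answer sets and value at most $1-\varepsilon_0/2$. By the parallel repetition theorem (Raz, 1998), the value is at most $\zeta^r$, for a constant $\zeta<1$ independent of $B$.

*(ii) The operator.* Consider families $f=(f_u)$ of real vectors indexed by labels, with $\|f\|^2=\mathbb E_u|f_u|^2$. Let $\pi f_u$ be the vector of sums over the fibers. Draw $q$, and then draw $(u,\pi)$ and $(u',\pi')$ independently given $q$. Define a self-adjoint operator $L$ by

$$\langle f,Lf\rangle=\mathbb E|\pi f_u-\pi'f_{u'}|^2 .$$

Then $0\le L\le4t$. For sign vectors $\sigma$ indexed by $\Sigma^{2rB}$, let $Ff(u,\sigma)=\sum_a\sigma_af_u(a)$. This is an isometry into $L^2$ of the uniform measure. Set

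$$T=\big(I-L/(4t)\big)^kF^* .$$

The group $G^{rB}$ acts freely on the lists $u$. Let $M$ be the number of orbits. Since $T$ commutes with this action and $r,B,k$ are constants, $T$ is a convolution operator over $G^{rB}$ that is computable in polynomial time. By duality, $\|T\|/\sqrt M$ is the maximum of $\mathbb E|Ff|$ over

$$f=\big(I-L/(4t)\big)^kf^\circ,\qquad\|f^\circ\|\le1 .$$

Since $\lambda(1-\lambda)^{2k}\le1/(2k)$ on $[0,1]$, every such $f$ satisfies

$$\|f\|\le1,\qquad\langle f,Lf\rangle\le2t/k .\tag{8}$$

For a member, let $f_u$ be the coordinate vector of the true label. Then $Lf=0$ and $|Ff|\equiv1$, so $\|T\|=\sqrt M$.

*(iii) Nonmembers.* The Berry–Esseen theorem gives an absolute constant $C$ with

$$\mathbb E\Big|\sum_a\sigma_ax_a\Big|\le\kappa|x|+C\max_a|x_a|$$

(Briët et al., 2014, Theorem 4.2). Put $\delta=\varepsilon/C$ and

$$U=\{u:\ |f_u|\le1/\varepsilon,\ \max_a|f_u(a)|>\delta\}.$$

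Suppose that $\mathbb E|Ff|>\kappa+3\varepsilon$. The lists with $|f_u|>1/\varepsilon$ contribute at most $\varepsilon$. Those in $U$ contribute at most $\Pr(U)/\varepsilon$, and the others at most $\kappa+\varepsilon$. Thus $\Pr(U)\ge\varepsilon^2$. By the Cauchy–Schwarz inequality, $\Pr(u,u'\in U)\ge\varepsilon^4$.

Call an entry *large* if its modulus exceeds $\delta/(4t)$. For $u\in U$ there are at most $(4t/\varepsilon\delta)^2$ large entries. Choose $B$ so that two of them share a fiber with probability at most $\varepsilon^4/8$. Using (8), choose $k$ so that $|\pi f_u-\pi'f_{u'}|>\delta/4$ with probability at most $\varepsilon^4/4$.

With probability at least $\varepsilon^4/2$, both lists lie in $U$ and none of these exceptions occurs. In that case, take $a$ with $|f_u(a)|>\delta$. The sum over its fiber has modulus at least $3\delta/4$. The corresponding sum for $u'$ has modulus at least $\delta/2$ and contains at most one large entry. Hence some $a'$ with $\pi'a'=\pi a$ has $|f_{u'}(a')|\ge\delta/4$.

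Let the first player answer with a random label from $\{a:|f_u(a)|\ge\delta/4\}$. For $u\in U$, this set has at most $16/(\varepsilon\delta)^2$ elements. Let the second player sample $(u',\pi')$, choose $a'$ in the same way, and answer $\pi'a'$. They win with probability at least $\frac12\varepsilon^4(\varepsilon\delta/4)^4$. This number does not depend on $r$, so it exceeds $\zeta^r$ for large $r$, a contradiction. ∎

It remains to realize $T$ with transport channels. Shifts of the real line do not satisfy the relations $e_i\oplus e_i=0$. We impose these relations by averaging, which preserves the bound on the disturbance.

**Lemma 6.** *Given a convolution operator $T$ and a rational $\eta>0$, one can compute in polynomial time a rational system satisfying A2 and an integer $K$ such that $\big|\gamma/K-\|T\|\big|\le\eta$.*

*Proof:* Let $\mu\ge1$ bound the sum of the moduli of all entries of the $A_g$. Take $R=2^r$ and an even integer $Q\ge8R$. Put $\theta_i=Q^{-i}$ and $\theta(x)=\sum_{i\le d}x_i\theta_i$ for $x\in G$.

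*(i) The system.* Define

$$\mathcal P=\frac{I-D_{\theta_{d+1}}}2\ \prod_{i=1}^d\prod_{l=1}^r\frac{I+D_{2^l\theta_i}}2 .$$

The inner product equals $R^{-1}\sum_{j=0}^{R-1}D_{2j\theta_i}$. Up to an extra unit shift, each factor $(I\pm D_\theta)/2$ is realized by two channels with the same filter and travel times $1$ and $1+\theta$.

After these channels, place a chain of $2m$ unit channels, which supplies the shifts $D_{2j}$ for $1\le j\le m$. For each $j$ and each $g\in S$, add a channel with travel time $1+\theta(g)$. Finally, add $p$ unit channels whose vector of filters is $Kh$, where

$$(h\omega)(s)=\sum_{g\in S}A_g\Big[(\mathcal P\omega)\big(s+\ell+2j+\theta(g)\big)\Big]_{j=1}^m,\qquad\ell=dr+2 .$$

Every channel other than the last $p$ has $|\psi_i|\le1$ and $|\psi_i'|\le2$, so it contributes at most $17$ to (3). For the last $p$ channels, $\psi=Kh\nu$ and $\psi'=K(h\nu-h\omega)$. The first factor of $\mathcal P$ gives $|h\nu|\le\mu/Q$. Hence, with $\gamma_0=\sup_\omega\|h\omega\|_{\mathcal L_2}$,

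$$|\gamma/K-\gamma_0|\le2\mu/Q+\sqrt{17n+1}/K .\tag{9}$$

*(ii) Upper bound.* The function $\mathcal P\omega$ is bounded by $1$ and changes by at most $2/R$ under each shift $2\theta_i$, $i\le d$. Put $y_s(x)_j=(\mathcal P\omega)(s+\ell+2j+\theta(x))$. Since

$$\theta(x)+\theta(g)=\theta(x\oplus g)+2\sum_ix_ig_i\theta_i,$$

we have $|h\omega(s+\theta(x))-Ty_s(x)|\le2d\mu/R$. Both vectors have norm at most $\mu$. Average their squared norms over $x\in G$ and $s\in[0,1]$, and use $\theta(x)\le2/Q$. This gives

$$\gamma_0^2\le\|T\|^2+4d\mu^2/R+2\mu^2/Q .\tag{10}$$

*(iii) Lower bound.* Let $y$ attain $\|T\|$. Put $\chi_i(s)=\lfloor Q^is\rfloor\bmod2$ and $\chi=(\chi_1,\dots,\chi_d)$. Choose

$$\omega(\ell+2j+s)=(-1)^{\chi_{d+1}(s)}\,y(\chi(s))_j,\qquad s\in[0,2),\quad1\le j\le m,$$

and $\omega=0$ elsewhere.

Apart from $\ell+2j$, every shift in $h$ has the form $\sum_{i\le d+1}n_i\theta_i$ with $0\le n_i\le2R$. Since $Q$ is even, such a shift adds $n_i$ to each $\chi_i(s)$ modulo $2$, unless $\{Q^is\}\ge1-4R/Q$ for some $i\le d$. Outside a set of measure $4dR/Q$, we therefore have $h\omega(s)=\pm Ty(\chi(s))$. The map $\chi$ sends Lebesgue measure on $[0,1)$ to the uniform measure on $G$. Thus

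$$\gamma_0^2\ge\|T\|^2-4dR\mu^2/Q .\tag{11}$$

Choose $R$, then $Q$, then $K$ so that (9)–(11) give the required accuracy. Each has polynomially many bits, and $n$ is polynomial. ∎

**Theorem 2.** *Consider (1) under A1 and A2, with the norm (2) and with rational $\tau,H,b$ of any dimension, written in binary.*

*(a) For each fixed $1<\rho<\sqrt{\pi/2}$, the promise problem P2 is NEXP-complete.*

*(b) For each fixed $\rho>\sqrt{\pi/2}$, a number in $[\gamma,\rho\gamma]$ can be computed in exponential time.*

*Proof:* For hardness, choose a rational $\varepsilon>0$ with $\rho(\kappa+4\varepsilon)<1-3\varepsilon$. Apply Lemma 5, and then Lemma 6 with $\eta=\varepsilon$. Members give $\gamma\ge(1-\varepsilon)K\sqrt M$, and nonmembers give $\gamma\le(\kappa+4\varepsilon)K\sqrt M$. Any rational $g$ between $(1-3\varepsilon)K\sqrt M$ and $(1-2\varepsilon)K\sqrt M$ completes the reduction.

For the upper bounds, let $B$ be a common denominator of the $\tau_i$, and let $\sigma=\sum_i\tau_i$. The value $E(\omega)$ depends only on $\omega|_{[0,\sigma]}$ and on $\nu(\sigma)$. The latter ranges freely over $[-1,1]$.

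Divide $[0,1/B)$ into $C$ equal cells, and draw independent uniform points $s_1,\dots,s_C$, one in each cell. Given $\omega$, let $\hat\omega$ equal $\omega(s_j+l/B)$ on the translate of cell $j$ by $l/B$, for $0\le l<B\sigma$. Let $\hat\omega=\omega$ beyond $\sigma$. All shifts are multiples of $1/B$, so $\mathbb E\,E_1(\hat\omega)=E_1(\omega)$.

For each $s$, the error $\hat\nu(s)-\nu(s)$ is a sum of $C$ independent terms of modulus at most $2\sigma/C$. Its mean is $O(1/C)$, because the kernel defining $\nu$ has total variation at most $2$. Its mean square is therefore $O(\sigma^2/C)$. The form $E_2-E_3$ involves only values of $\nu$, with coefficients of total mass $2^{\mathrm{poly}}$. So some $C=2^{\mathrm{poly}}$ ensures that step functions attain $\gamma^2$ up to any prescribed constant error. This is also a relative error, since $\omega\equiv1$ shows that $\gamma\ge1$.

On these step functions, $E$ is a positive semidefinite quadratic form in exponentially many variables in $[-1,1]$. Its entries can be computed to the required precision in exponential time. Guessing a maximizing sign vector places P2 in NEXP.

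Finally, for $A\succeq0$, the semidefinite program $\max\{\operatorname{tr}AY:Y\succeq0,\ Y_{ii}=1\}$ has a value between $1$ and $\pi/2$ times $\max_{|x_i|\le1}x^\top Ax$ (Nesterov, 1998). Solving it approximately for our form proves (b). ∎

**Corollary 1.** *Fix $1\le\rho<\sqrt{\pi/2}\approx1.2533$. On the class of Theorem 2, the following hold with no complexity assumption.*

*(a) No polynomial-time algorithm always returns a number in $[\gamma,\rho\gamma]$.*

*(b) There is no polynomial-time verifier that accepts only true claims $\gamma\le g$ and, whenever $g\ge\rho\gamma$, accepts some certificate of polynomial length.*

*Proof:* We may take $\rho>1$. An algorithm as in (a) yields a verifier as in (b). By Theorem 2, such a verifier gives $\mathrm{coNEXP}\subset\mathrm{NP}\subset\mathrm{EXP}$. Taking complements gives $\mathrm{NEXP}=\mathrm{EXP}=\mathrm{coNEXP}$. Hence $\mathrm{NEXP}=\mathrm{NP}$, which is false. ∎

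Part (b) covers any LMI, bilinear matrix inequality or sum-of-squares test that is built in polynomial time and whose solutions have polynomially many bits. It does not matter how long the search for a solution takes.

**Remark 3.** Carvalho et al. (2026) add the component norms instead of their squares. Estimate (9) holds for that norm up to an absolute constant, so the hardness in Theorem 2 and Corollary 1 hold for it as well. Theorem 1 is proved only for the norm (2).

## 6. Illustrative Example

A two-letter instance of Lemma 2 shows how the arithmetic of the speeds enters the ultimate bound. Let $\varphi_2=0$, and let $\varphi_1(a,a')$ equal $1$ if $a\ne a'$ and $0$ otherwise.

If $\alpha=p/q$ in lowest terms, the rotation by $\alpha$ splits the circle into cycles of length $q$. The two letters can alternate along an even cycle, while an odd cycle loses one bond. If $\alpha$ is irrational, take integers $f$ with $f\alpha\to1/2$ modulo $1$, and let $c(s)$ be given by the parity of $\lfloor2fs\rfloor$. Then the integral in (4) tends to $1$. Formula (5) gives

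$$
\gamma^2-N-\alpha^2-\beta^2=\begin{cases}8-8/q,&\alpha=p/q\text{ in lowest terms, }q\text{ odd},\\8,&\text{otherwise}.\end{cases}
$$

For this fixed pair $(H,b)$, the least ultimate bound is discontinuous at a dense set of speeds, although the system is exponentially ISS at all of them.

## 7. Concluding Remarks

We studied the least H₁ ultimate bound of feedforward hyperbolic systems with a filtered scalar disturbance. Comparing it exactly with a given number is undecidable with three distinct speeds. For rational data, approximating it is NEXP-complete for factors between $1$ and $\sqrt{\pi/2}$. This range cannot extend above $\sqrt{\pi/2}$ unless $\mathrm{EXP}=\mathrm{NEXP}$.

These are worst-case statements about exactly known speeds and an unbounded number of channels. Theorem 2 also uses an unbounded number of distinct speeds. Theorem 1 concerns exact comparison only, since Lemma 3 approximates its particular bounds to any precision. We leave open whether P1 is decidable with two distinct speeds, or with a fixed number of channels.
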